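# Anomalous fluctuations of wide two-layer ReLU networks on isotropic data: a central limit theorem at scale $N^{\beta-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth activations, the output of a two-layer network of width $N$, trained by stochastic gradient descent with step of order $1/N$, fluctuates at scale $N^{-1/2}$. An injected noise of size $N^{-\beta}$ with $\beta>3/4$ does not affect the limiting law. We show that both statements can fail for the ReLU. We consider networks with an output bias and no hidden bias, and bounded rotation-invariant data with $|x|$ nonconstant and $\mathbb E[y|x|]>0\ge\operatorname{Cov}(y,|x|)$. The initialization belongs to a compactly supported isotropic class, which includes outer weights $\pm1$ with inner weights uniform in a ball of dimension at least three. For every $\beta\in(1/2,1)$, the fluctuations are $O(N^{-1/2})$ up to a critical time, at which a positive fraction of the inner weights leaves the origin. On an explicit interval after that time, the law of large numbers persists, but the fluctuations have exact order $N^{\beta-1}$. We prove a central limit theorem at this scale and compute its nondegenerate covariance. In this range of $\beta$, a weaker injected noise thus produces a larger spread between independently trained networks.

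## 1. Introduction

A deep ensemble assesses a prediction by the spread of independently trained networks. Mean-field theory aims to compute this spread without training the ensemble. We study the problem for the network
$$
\hat y_k(x)=\frac1N\sum_{i=1}^N\sigma_*(x,\theta^i_k),\qquad \sigma_*(x,\theta)=a\,(w\cdot x)_++c,\qquad \theta=(a,w,c)\in\mathbb R\times\mathbb R^d\times\mathbb R,
$$
trained by the weak-noise algorithm
$$
\theta^i_{k+1}=\theta^i_k+\frac{\alpha}{N}\big(y_k-\hat y_k(x_k)\big)\nabla\sigma_*(x_k,\theta^i_k)+\frac{\varepsilon^i_k}{N^\beta}.\tag{SGD}
$$
Here $\alpha>0$ and $\nabla\sigma_*=((w\cdot x)_+,\,a x\mathbf 1_{w\cdot x>0},\,1)$. The samples $(x_k,y_k)\sim\pi$, the initial parameters and the standard Gaussian vectors $\varepsilon_k^i$ are all independent.

When $\sigma_*$ is replaced by a function in $C_b^\infty$, the answer is known. For $\beta>3/4$ the fluctuations have order $N^{-1/2}$, and their limit does not depend on $\beta$ [2]. Descours, Guillin, Lacour, Michel, Nectoux and Stos [1] proved that this limit is Gaussian and expressed its variance through a backward transport equation. They proposed this formula as a substitute for deep ensembles.

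We show that for the ReLU even the power of $N$ can be different. Under the isotropy and sign assumptions of Section 3, and for each $\beta\in(1/2,1)$, there are times $0<t_*<t_\dagger\le\infty$, independent of $\beta$, with the following property. At training time $t=\alpha k/N$, the fluctuations of $\hat y_k$ are
$$
O(N^{-1/2})\ \text{ for }t\le t_*,\qquad\text{asymptotically Gaussian of exact order }N^{\beta-1}\ \text{ for }t_*<t<t_\dagger .
$$
Every exponent in $(-1/2,0)$ therefore occurs, for one and the same learning problem and step size. The problem can be as simple as learning the indicator of a ball.

The following formal argument explains the exponent. Neurons with $a<0$ and $|w|\ll|a|$ are driven to $w=0$. At time $t_*$ the force reverses, and they all leave the origin, with $|w|\asymp(t-t_*)^2$. Along their paths, the gradient of the backward solution of [1] would have order $(t-t_*)^{-2}$. The variance formula would then contain the divergent integral $N^{-1}\int(t-t_*)^{-4}dt$. The injected noise cuts the integral off at $t-t_*\asymp N^{(1-2\beta)/3}$, which leaves $N^{2\beta-2}$.

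The proof cannot linearize the dynamics at $t_*$, because the neurons concerned sit at a discontinuity of the drift. We use instead an exact discrete backward equation. At each step, the Gaussian noise of a neuron hides most of the effect of the shared sample. This gives a decorrelation inequality that needs no regularity (Proposition 2). The inequality controls the interaction between neurons, and it turns a qualitative scaling limit for one neuron into a central limit theorem for all of them.

Rotation invariance is essential to our argument, and we make no claim about generic data. We do not treat $\beta\ge1$ or $t\ge t_\dagger$.

### Related works

**Mean-field fluctuations.** Mean-field limits go back to [5, 6, 7]. Central limit theorems at scale $N^{-1/2}$ for smooth activations are proved in [1, 2, 3, 8] and extended to nonlinear observables in [4]. Other scales appear in [7] when the mini-batch noise itself is made larger. Here that noise keeps its standard size. Its role as a noise common to all neurons is studied in [9]. The uniform-in-time estimates of [10] also assume a smooth activation.

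**ReLU networks.** Wojtowytsch [11] constructs the mean-field flow for initializations in the invariant cone $|a|\le|w|$, which keeps the neurons away from the singular set. Our initializations give positive mass to the complement of this cone. We know of no published central limit theorem for mean-field training at the scale found here.

**Origin of the tools.** The selection of a solution of a singular equation by small noise is the Peano phenomenon of [12]; see also [13]. Proposition 2 combines the Chapman–Robbins inequality [14] with a martingale version of the tensorization of maximal correlation [15]. The use of a backward equation to identify the covariance comes from [1].

### Outline of the paper

Section 2 fixes the notation, and Section 3 describes the mean-field trajectory. Theorem 1 is stated in Section 4 and proved in Section 5. The motion of one neuron near $t_*$ is analyzed in Section 6.

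## 2. Functional setting

### 2.1. Spherical harmonics

Let $d\ge2$, and equip the unit sphere $\mathbb S\subset\mathbb R^d$ with its uniform probability measure. Write $w^\circ=w/|w|$ and $0^\circ=0$. Let $(\psi_{n,j})_{1\le j\le d_n}$ be an orthonormal basis of the spherical harmonics of degree $n$. They are eigenfunctions of $-\Delta_{\mathbb S}$ with eigenvalue $\lambda_n=n(n+d-2)$. The Funk–Hecke formula gives
$$
(\omega\cdot x)_+=|x|\sum_{n\ge0}\kappa_n\sum_j\psi_{n,j}(\omega)\psi_{n,j}(x^\circ)\quad\text{in }L^2(\mathbb S,d\omega).\tag{2.1}
$$
One has $\kappa_0>0$, and $\kappa_n\ne0$ for every even $n$ [16, Appendix D]. Since the left side is Lipschitz in $\omega$,
$$
\sum_n d_n(1+\lambda_n)\kappa_n^2<\infty.\tag{2.2}
$$

### 2.2. Norms and scales

Outputs are measured in $\mathcal H=L^2(\nu)$, with norm $\|\cdot\|$. The measure $\nu$ is the law of $x$ plus an arbitrary finite sum of Dirac masses. Convergence in $\mathcal H$ thus includes convergence at any prescribed inputs. Set
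$$
h=\frac\alpha N,\qquad t_k=kh,\qquad \tau=\frac{N^{-2\beta}}h,\qquad \delta=\tau^{1/3},\qquad \varrho=\sqrt{h/\tau}=\alpha N^{\beta-1}.
$$
Thus $\tau$ is the variance injected per unit time, and $\varrho$ compares a gradient step with a Gaussian step. For $1/2<\beta<1$, both decay like a power of $N$.

Constants $C,c'>0$ do not depend on $N$ and may change from line to line. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for a sequence tending to zero in probability.

## 3. The mean-field trajectory

### 3.1. Assumptions

**(A1)** The law $\pi$ has compact support and is invariant under $(x,y)\mapsto(Ox,y)$ for all $O\in O(d)$. The variable $|x|$ is a.s. positive and is not a.s. constant. Moreover,
$$\mathbb E_\pi[y|x|]>0,\qquad \operatorname{Cov}_\pi(y,|x|)\le0 .$$

**(A2)** Initially $c_0^i=0$, and the pairs $(a_0^i,w_0^i)$ have a common law $\mu_0$. Its support is compact and does not contain $(0,0)$. It is invariant under $a\mapsto-a$ and under $w\mapsto Ow$ for $O\in O(d)$. Moreover, $\mathbb E|w_0|^{-2}<\infty$, and the law of $|a_0|/|w_0|$ is atomless with unbounded support.

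For example, (A1) holds if $x$ is uniform in a ball and $y$ is a bounded, nonnegative, nonincreasing function of $|x|$ that is not a.s. zero. Bounded independent centered label noise may be added. Assumption (A2) holds if $d\ge3$, $a_0$ is a random sign, and $w_0$ is independent of $a_0$ and uniform in a centered ball of any radius.

### 3.2. Collapse and release

For a radial predictor $f$, the function $w\mapsto\mathbb E_\pi[(y-f(x))(w\cdot x)_+]$ is a multiple of $|w|$. This leads to the following system, started from $(a_0,\ell_0,0)$ with $\ell_0=|w_0|$:
$$
\dot{\bar a}=g\bar\ell,\qquad 
\dot{\bar\ell}=\begin{cases}g\bar a,&\bar\ell>0,\\ (g\bar a)_+,&\bar\ell=0,\end{cases}\qquad \dot{\bar c}=p.\tag{3.1}
$$
Its coefficients are
$$
\bar f_t(x)=\bar c_t+m_t|x|,\quad m_t=\kappa_0\mathbb E[\bar a_t\bar\ell_t],\quad p_t=\mathbb E_\pi[y-\bar f_t(x)],\quad g_t=\kappa_0\mathbb E_\pi[(y-\bar f_t(x))|x|].
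$$
Put $\Theta_t=\int_0^tg$. Let $t_\dagger$ be the first positive zero of $\Theta$, with $t_\dagger=\infty$ if there is none.

**Proposition 1.** *Assume (A1)–(A2). System (3.1) has a solution on $[0,t_\dagger)$ with the following properties.*

*(i) The function $g$ is locally Lipschitz. There is $t_*\in(0,t_\dagger)$ such that $g>0$ before $t_*$ and $g<0$ after $t_*$. Moreover, $p_{t_*}>0$ and*
$$g_t=-\gamma(t-t_*)+O((t-t_*)^2),\qquad\gamma=\kappa_0\,p_{t_*}\,\mathbb E_\pi|x|.$$

*(ii) The set $D=\{\ell_0<-a_0\tanh\Theta_{t_*}\}$ has positive $\mu_0$-measure. Let $b=(a_0^2-\ell_0^2)^{1/2}$ on $D$ and $b=0$ elsewhere. Outside $D$,*
$$
(\bar a_t,\bar\ell_t)=(a_0\cosh\Theta_t+\ell_0\sinh\Theta_t,\ \ell_0\cosh\Theta_t+a_0\sinh\Theta_t).
$$
*On $D$, this formula holds until $\bar\ell$ vanishes, which happens before $t_*$. The pair then rests at $(-b,0)$ until $t_*$. Afterwards it equals $(-b\cosh\Gamma_t,\ b\sinh\Gamma_t)$, where $\Gamma_t=\Theta_{t_*}-\Theta_t$.*

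*(iii) For $T\in(t_*,t_\dagger)$, uniformly on the support of $\mu_0$,*
$$
\ell_0\,\bar\ell_t\le C\min_{r\le t}\bar\ell_r\qquad(t\le t_*),\tag{3.2}
$$
$$
\bar\ell_t\ge c'(t-t_*)^2,\qquad|\bar\ell_t-\bar\ell_{t_*}|\le C(t-t_*)^2\qquad(t_*\le t\le T).\tag{3.3}
$$

*Proof.* While $g\ge0$, the formulas in (ii) express $m$ as a locally Lipschitz, strictly increasing function of $\Theta$. Indeed, the derivative of $\bar a\bar\ell$ in $\Theta$ is $\bar a^2+\bar\ell^2$ before absorption and zero after it. Thus (3.1) reduces to an ordinary differential equation for $(\Theta,\bar c)$. Sign symmetry gives $m_0=0$, so $g_0>0$. By definition,
$$
g=\kappa_0\big(\operatorname{Cov}(y,|x|)-m\operatorname{Var}|x|+p\,\mathbb E|x|\big),
$$
$$
\dot p=-p-\dot m\,\mathbb E|x|,\qquad\dot g=-\kappa_0\big(p\,\mathbb E|x|+\dot m\,\mathbb E|x|^2\big).
$$
While $g\ge0$, we get $p_t\le p_0e^{-t}$ and $p_t\,\mathbb E|x|\ge m_t\operatorname{Var}|x|$. Since $m$ increases, $g$ stays bounded and vanishes at a finite time $t_*$, with $p_{t_*}>0$.

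Continue with the formulas in (ii) for $t>t_*$, which make $m$ a smooth increasing function of $\Theta$. On both sides of $t_*$, the derivative $\dot m$ is a bounded nonnegative multiple of $g$. This gives the expansion of $g$. After $t_*$, the pair $(p,-g)$ solves a linear system with positive off-diagonal coefficients, so both entries stay positive. Assumption (A2) gives $\mu_0(D)>0$.

Before $t_*$, there are three cases. If $a_0\ge0$, then $\bar\ell$ increases. If $\bar a$ has stayed negative, then $\bar\ell$ is nonincreasing. If $\bar a$ has changed sign, the minimum of $\bar\ell$ was attained where $\bar a=0$, and it is at least $e^{-\Theta_{t_*}}|(a_0,\ell_0)|$. This proves (3.2).

On $[t_*,T]$ we have $\Gamma_t\asymp(t-t_*)^2$, which gives the second bound in (3.3). For the first bound, note that $b\ge c'$ on $D$. If $a_0\ge0$, then $\bar\ell_t\ge\ell_0+a_0\sinh\Theta_T\ge c'$. In the remaining case, $\ell_0\ge c'$ and $\bar\ell_t\ge\ell_0(1-\tanh\Theta_t/\tanh\Theta_{t_*})$. ∎

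## 4. Main result

Near $t_*$, at time scale $\delta$ and length scale $\delta^2$, the inner weight of a neuron starting in $D$ is described by the blow-up equation
$$
dZ_u=\gamma b\,u\,Z_u^\circ\,du+dW_u\quad(u\in\mathbb R),\qquad Z_u\to0\text{ in probability as }u\to-\infty.\tag{B}
$$
Here $W$ is a Brownian motion in $\mathbb R^d$. We prove in Section 6 that (B) has a unique solution. With $R_u=|Z_u|$ and $n\ge1$, define
$$
U_n^b(u,R)=\mathbb E\Big[\exp\Big(-\frac{\lambda_n}2\int_u^\infty\frac{dv}{R_v^2}\Big)\,\Big|\,R_u=R\Big],
$$
$$
J_n(u)=\mathbb E\Big[\mathbf 1_D\,b^3\Big(\partial_RU_n^b+\frac{\lambda_n}RU_n^b\Big)(u,R_u)\Big],\qquad
\varsigma_n^2=\kappa_n^4\;\mathbb E_\pi\big[(y-\bar f_{t_*}(x))^2|x|^2\big]\int_{\mathbb R}J_n(u)^2du .
$$
The expectation defining $J_n$ is over $(a_0,w_0)$ and $W$.

The evolution after $t_*$ is described by the scalar equations
$$
\phi_n(t)=\tfrac12\sinh(2\Gamma_t)-\kappa_n^2\,\mathbb E_\pi|x|^2\int_{t_*}^t\mathbb E\Big[\bar a_t^2+\bar\ell_t^2+\lambda_n\bar a_t\bar a_r\frac{\bar\ell_t}{\bar\ell_r}\Big]\phi_n(r)\,dr.\tag{4.1}
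$$
By (3.3), this is a Volterra equation with bounded kernel for $\phi_n(t)/(t-t_*)^2$. It therefore has a unique solution with $\phi_n(t)=O((t-t_*)^2)$.

**Theorem 1.** *Assume (A1)–(A2) and $1/2<\beta<1$. Let $T\in(t_*,t_\dagger)$. There are deterministic radial functions $\bar f_k^N$, with*
$$\max_{t_k\le T}\|\bar f^N_k-\bar f_{t_k}\|\le CN^{1/2-\beta},$$
*such that the following holds for $k=\lfloor t/h\rfloor$.*

*(i) For every $t\le t_*$, $\ \|\hat y_k-\bar f_k^N\|=O_P(N^{-1/2})$.*

*(ii) Jointly for finitely many $t\in(t_*,T]$, the variables $\alpha^{-1}N^{1-\beta}(\hat y_k-\bar f^N_k)$ converge in distribution in $\mathcal H$ to*
$$
\eta^*_t(x)=|x|\sum_{n\ge1}\phi_n(t)\,\varsigma_n\sum_{j=1}^{d_n}G_{n,j}\,\psi_{n,j}(x^\circ),
$$
*where the $G_{n,j}$ are independent standard Gaussian variables. If $\beta>3/4$, one may center by $\bar f_t$ instead.*

*(iii) For every $t\in(t_*,T]$ and $x\ne0$,*
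$$
V_t(x):=\operatorname{Var}\eta_t^*(x)=|x|^2\sum_{n\ge1}d_n\,\varsigma_n^2\,\phi_n(t)^2\in(0,\infty).
$$

The same variables $G_{n,j}$ appear at all times: the whole limiting randomness is created at the instant $t_*$. The consequence for uncertainty quantification is as follows.

**Corollary 1.** *Under the assumptions of Theorem 1, let $t\in(t_*,t_\dagger)$ and $x\neq0$. Then*
$$\liminf_{N\to\infty}N^{2-2\beta}\operatorname{Var}\hat y_{\lfloor t/h\rfloor}(x)\ge\alpha^2V_t(x)>0.$$
*Deterministic intervals of length $O(N^{-1/2})$ contain $\hat y_{\lfloor t/h\rfloor}(x)$ with probability tending to zero.*

*Proof.* For the first claim, apply Fatou's lemma to the squared difference of two independent runs. The second holds because the limit law has no atom. ∎

## 5. Proof of Theorem 1

We work under the assumptions of the theorem, consider only steps with $t_k\le T$, and write $s_k=t_k-t_*$. Let $(\mathcal F_k)$ be the filtration generated by the initialization and the randomness of the first $k$ steps.

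### 5.1. Reference and hybrid neurons

Fix $R_0>2+\sup|(\bar a_t,\bar\ell_t,\bar c_t)|$, the supremum being over $t\le T$ and the support of $\mu_0$. Let $\sigma$ and $\nabla\sigma$ denote $\sigma_*$ and $\nabla\sigma_*$ multiplied by $\mathbf 1_{|\theta|\le R_0}$. We use these bounded functions in the network and in (SGD). This is harmless, because we will show that all neurons stay in the ball with probability tending to one.

Say that a neuron is *driven by* a sequence of predictors $(f_k)$ if it follows (SGD) with $f_k$ in place of $\hat y_k$.

The *reference neuron* $\tilde\theta$ is driven by $\bar f^N_k:=\mathbb E[\sigma(\cdot,\tilde\theta_k)]$. This is a recursive definition. By induction, the law of $\tilde\theta$ is rotation invariant, so $\bar f_k^N$ is radial. Define $g_k^N$ and $p_k^N$ like $g$ and $p$, with $\bar f_k^N$ in place of $\bar f_t$. Set
$$
e_k=\|\hat y_k-\bar f_k^N\|,\qquad k_1=\lceil(t_*+\tau^{1/5})/h\rceil,\qquad S=k_1\wedge\min\Big\{k:\sum_{j\le k}e_j^2>1/\varrho\Big\}.
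$$

The *hybrid neurons* $\check\theta^i$ use the same randomness as the $\theta^i$. They are driven by $f_k=\hat y_k$ for $k<S$, and by $f_k=\bar f_k^N$ for $k\ge S$. They are exchangeable, and $\check\theta^i_k=\theta^i_k$ for $k\le S$.

For a reference or hybrid neuron, the predictors satisfy the deterministic bound
$$
h\sum_k\|f_k-\bar f_k^N\|^2\le\varrho\tau.\tag{5.1}
$$
The increments $\Delta\theta_k=\theta_{k+1}-\theta_k$ have conditional $L^q$ norm at most $C_q\sqrt{h\tau}$ for every $q$. Inside the ball,
$$
\mathbb E[\Delta\theta_k\mid\mathcal F_k]=h\big(g_k^N|w_k|,\ g_k^Na_kw_k^\circ,\ p_k^N\big)-h\,\mathbb E_\pi\big[(f_k-\bar f_k^N)(x)\nabla\sigma(x,\theta_k)\big].\tag{5.2}
$$
Outside the ball this conditional mean is zero.

For a Hilbert-valued function $F$ of the path of one neuron, write
$$
\langle F\rangle=\frac1N\sum_iF(\check\theta^i)-\mathbb EF(\tilde\theta),\qquad\|F\|_\star^2=\mathbb E\|F(\check\theta^1)\|^2+\mathbb E\|F(\tilde\theta)\|^2 .
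$$
We will use the path functionals
$$
F_k=\sigma(\cdot,\theta_k),\qquad\omega=w_{k_1}^\circ,\qquad F_\bullet(x)=-b^2(\omega\cdot x)_+ .
$$

### 5.2. Estimates for one neuron

In this subsection $\theta$ is a reference or hybrid neuron. Put
$$Y_k=(a_k-\bar a_{t_k},\ |w_k|-\bar\ell_{t_k},\ c_k-\bar c_{t_k}),\qquad Y^*=1\wedge\max_k|Y_k|.$$

**Lemma 1.** *We have $\max_k\|\bar f_k^N-\bar f_{t_k}\|\le C\sqrt\tau$. For every $q\ge2$, the following bounds hold conditionally on $\theta_0$, uniformly in $\theta_0$.*

*(i) $\|Y^*\|_{L^q}\le C_q\sqrt\tau$.*

*(ii) Let $k_0\le k'$, and let the numbers $l_j>0$ depend only on $\theta_0$. If $\zeta=k'\wedge\min\{j\ge k_0:|w_j|<l_j\}$, then*
$$
\Big\|\max_{k_0\le k\le\zeta}|w_k^\circ-w_{k_0}^\circ|\Big\|_{L^q}\le C_q\Big(h\tau\sum_{k_0\le j<k'}l_j^{-2}\Big)^{1/2}.
$$

*Proof.* Write
$$|w_{k+1}|=|w_k|+w_k^\circ\cdot\Delta w_k+I_k,\qquad0\le I_k\le\frac{|\Delta w_k|^2}{2|w_k|}.$$
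Similarly, $\bar\ell_{t_{k+1}}=\bar\ell_{t_k}+hg_{t_k}\bar a_{t_k}+\bar I_k+O(h^2)$. Here $0\le\bar I_k\le Ch$, and $\bar I_k=0$ unless $\bar\ell_{t_k}\le Ch$. Consequently
$$(|w_k|-\bar\ell_{t_k})(I_k-\bar I_k)\le\tfrac12|\Delta w_k|^2+Ch^2.$$
Let $\mathsf d_k=\|f_k-\bar f_{t_k}\|$. While $|Y_k|<1$ the truncation is inactive, and
$$
|Y_{k+1}|^2\le(1+Ch)|Y_k|^2+Ch\,\mathsf d_k|Y_k|+C(|\Delta\theta_k|^2+h^2)+\Delta M_k .
$$
The martingale difference $\Delta M_k$ is bounded by $2|Y_k|\,|\Delta\theta_k-\mathbb E[\Delta\theta_k\mid\mathcal F_k]|$. Stop when $|Y|$ first reaches $1$. The inequalities of Gronwall, Burkholder–Davis–Gundy and Young give
$$
\big\|1\wedge\max_{j\le k}|Y_j|\big\|_{L^q}\le C_q\Big(\sqrt\tau+\Big\|h\sum_{j<k}\mathsf d_j\Big\|_{L^\infty}\Big).
$$
For the reference neuron, rotation invariance gives $\mathsf d_k\le C\,\mathbb E[1\wedge|Y_k|]$. Gronwall's lemma then yields $\mathsf d_k\le C\sqrt\tau$. Together with (5.1), this proves (i) for both kinds of neuron.

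For (ii), let $B=h\tau\sum l_j^{-2}$ and use
$$
w_{k+1}^\circ-w_k^\circ=\frac{(I-w_k^\circ\otimes w_k^\circ)\Delta w_k}{|w_k|}+O\Big(\frac{|\Delta w_k|^2}{|w_k|^2}\Big).
$$
The projection kills the first term of (5.2). By (5.1) and Cauchy–Schwarz, the second term of (5.2) contributes at most $C\sqrt{\varrho B}$. In $L^q$, the martingale part contributes $C_q\sqrt B$ and the remainder contributes $C_qB$. Since the left side of (ii) is at most $2$, the claim follows. ∎

For $t\ge t_*$, put $\bar\theta_t=(\bar a_t,\bar\ell_t\,\omega,\bar c_t)$.

**Lemma 2.** *(a) For each $k$ there is a function $F^0$ of $\theta_0$ with $\|F_k-F^0\|_\star^2\le C(\tau+(s_k)_+^4)$.*

*(b) With probability $1-O(N^{-2})$, we have $Y^*\le\tau^{0.49}$ and*
$$|\theta_k-\bar\theta_{t_k}|\le\tau^{1/20}\,\bar\ell_{t_k}\quad\text{for all }k\ge k_1.$$

*(c) For each $t\in(t_*,T]$ there is a function $F^0$ of $\theta_0$ with*
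$$\|F_{\lfloor t/h\rfloor}-\tfrac12\sinh(2\Gamma_t)F_\bullet-F^0\|_\star\to0.$$

*Proof.* (a) For $t_k\le t_*$, take $F^0(x)=\bar c_{t_k}+\bar a_{t_k}\bar\ell_{t_k}(w_0^\circ\cdot x)_+$. Then
$$\|F_k-F^0\|\le C\big(Y^*+\bar\ell_{t_k}|w_k^\circ-w_0^\circ|\big).$$
If $\bar\ell_{t_k}>0$, apply Lemma 1(ii) with $l_j=l:=\frac12\min_{r\le t_k}\bar\ell_r$. By Lemma 1(i), stopping occurs before step $k$ with probability at most $C\tau/l^2$. By (3.2), the conditional second moment of the right side is therefore at most $C\tau/\ell_0^2$. This is integrable by (A2).

For $t_k>t_*$, equations (5.1)–(5.2) and the bound $|g_j^N|\le C(|s_j|+\sqrt\tau)$ show that $(a,w)$ moves by $O(\sqrt\tau+s_k^2)$ in $L^2$ between steps $\lfloor t_*/h\rfloor$ and $k$. Use the function $F^0$ of step $\lfloor t_*/h\rfloor$, with its constant term replaced by $\bar c_{t_k}$.

(b) For $k\ge k_1$, (3.3) gives $\bar\ell_{t_k}\ge c's_k^2\ge c'\tau^{2/5}$. Apply Lemma 1 with $q$ large, $k_0=k_1$ and $l_j=\bar\ell_{t_j}/2$. The right side of (ii) is then $O(\tau^{1/5})$, and Markov's inequality gives the claim.

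(c) On $D$, we have $\bar a_t\bar\ell_t=-\frac12b^2\sinh(2\Gamma_t)$. Outside $D$, the absence of atoms in (A2) gives $\min_{r\le T}\bar\ell_r>0$ a.s., so $\omega-w_0^\circ\to0$ in probability by Lemma 1. By (b) and bounded convergence, we may take
$$F^0(x)=\bar c_t+\mathbf 1_{D^c}\,\bar a_t\bar\ell_t(w_0^\circ\cdot x)_+ .\qquad∎$$

### 5.3. A decorrelation inequality

**Proposition 2.** *Let $N$ be large. Let $F$ be a measurable Hilbert-valued function of $(\theta_0,\dots,\theta_k)$ with at most polynomial growth, and let $F^0$ be a function of $\theta_0$. There is a random variable $\Upsilon\ge0$ such that*
$$
\|\langle F\rangle\|^2\le\Upsilon\Big(1+\sum_{j<k\wedge S}e_j^2\Big),\qquad\mathbb E\Upsilon\le C\varrho^2\big(\|F-F^0\|_\star^2+\tau\|F\|_\star^2\big).
$$
*Neither $C$ nor the threshold on $N$ depends on $F$, $F^0$ or $k$.*

*Proof.* *Step 1.* Fix the current position of a neuron. Let $Q^f_{x,y}$ be the Gaussian law of its next position, given the predictor $f$ and the sample $(x,y)$. Let $Q^f=\int Q^f_{x,y}\,d\pi$.

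Two Gaussian laws with covariance $N^{-2\beta}I$, whose means differ by $hv$, have $\chi^2$-divergence $e^{\varrho^2|v|^2}-1$. The updates are bounded and $\chi^2$ is jointly convex. Hence
$$
\chi^2(Q^f_{x,y}\mid Q^f)\le C\varrho^2,\qquad\chi^2(Q^{f'}\mid Q^f)\le C\varrho^2\|f-f'\|^2.\tag{5.3}
$$
We combine these bounds with the Cauchy–Schwarz inequality
$$
\Big\|\int\varphi\,d(Q'-Q)\Big\|^2\le\chi^2(Q'\mid Q)\int\Big\|\varphi-\int\varphi\,dQ\Big\|^2dQ.\tag{5.4}
$$

*Step 2.* Solve the backward equation of the reference chain, namely $\varphi_k=F$ and $\varphi_j=\int\varphi_{j+1}\,dQ^{\bar f_j^N}$, where the integral acts on the last position of the path. Along the $i$-th hybrid path, write
$$
\varphi_{j+1}-\varphi_j=M_j^i+A_j^i,
$$
where $A^i_j$ is the conditional mean given $\mathcal F_j$. Set $v_j^i=\mathbb E[\|M_j^i\|^2\mid\mathcal F_j]$ and $V^i=\sum_jv_j^i$. The growth condition ensures that $\mathbb EV^i<\infty$.

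By (5.3)–(5.4), $\|A_j^i\|\le C\varrho\,e_j\mathbf 1_{j<S}\sqrt{v_j^i}$. Therefore
$$
\Big\|\sum_jA_j^i\Big\|^2\le C\varrho^2V^i\sum_{j<k\wedge S}e_j^2\le C\varrho V^i.\tag{5.5}
$$
It follows that
$$\mathbb EV^i=\mathbb E\Big\|\sum_jM^i_j\Big\|^2\le2\,\mathbb E\|F(\check\theta^i)-\varphi_0(\theta^i_0)\|^2+C\varrho\,\mathbb EV^i.$$
Jensen's inequality for the reference neuron gives $\mathbb E\|\varphi_0-F^0\|^2\le\|F-F^0\|_\star^2$. Since $\varrho\to0$, we obtain $\mathbb EV^i\le C\|F-F^0\|^2_\star$.

*Step 3.* Given $\mathcal F_j$ and $(x_j,y_j)$, the variables $M_j^1,\dots,M_j^N$ are independent. By (5.3)–(5.4), their conditional means have squared norms at most $C\varrho^2v_j^i$. Thus
$$
\mathbb E\Big[\Big\|\frac1N\sum_iM_j^i\Big\|^2\,\Big|\,\mathcal F_j\Big]\le\Big(\frac1N+C\varrho^2\Big)\frac1N\sum_iv_j^i .
$$
By (5.5), we may take
$$
\Upsilon=3\|\langle\varphi_0\rangle\|^2+3\Big\|\frac1N\sum_{i,j}M^i_j\Big\|^2+\frac{C\varrho^2}N\sum_iV^i .
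$$
The initial positions are independent, so $\mathbb E\|\langle\varphi_0\rangle\|^2\le\|F\|_\star^2/N$. Finally, $1/N=\varrho^2\tau/\alpha$. ∎

*Remark.* The proof uses only the boundedness of the updates. In particular, for neurons driven by a deterministic predictor, no uniformly bounded observable fluctuates at a scale larger than $N^{\beta-1}$, whatever the activation. This is the scale that appears in Theorem 1.

We now apply Proposition 2 to the output itself. For $k\le S$ we have $e_k=\|\langle F_k\rangle\|$. Lemma 2(a) gives
$$
e_k^2\le\Upsilon_k\Big(1+\sum_{j<k}e_j^2\Big),\qquad\mathbb E\Upsilon_k\le Ch\big(1+(s_k)_+^4/\tau\big).\tag{5.6}
$$
Our choice of $k_1$ ensures that $\sum_{k\le k_1}\mathbb E\Upsilon_k\le C$. Iterating (5.6) pathwise, we find
$$
\Lambda:=1+\sum_{k\le S}e_k^2\le\exp\sum_{k\le k_1}\Upsilon_k=O_P(1).
$$
Since $1/\varrho\to\infty$, this shows that $\mathbb P(S=k_1)\to1$. By Lemma 2(b), the truncation is inactive up to step $k_1$ with probability tending to one. Part (i) of Theorem 1 now follows from (5.6). For every $F$ and $F^0$ as in Proposition 2, we also have
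$$
\mathbb E\big[\Lambda^{-1}\|\varrho^{-1}\langle F\rangle\|^2\big]\le C\big(\|F-F^0\|_\star^2+\tau\|F\|_\star^2\big).\tag{5.7}
$$

### 5.4. Fluctuations of the exit directions

Put $u_k=s_k/\delta$ and $Z^N_{u_k}=\delta^{-2}w_k$. Let $W^N$ be the process that vanishes at $u=0$ and has increments
$$
\Delta W^N_k=\delta^{-2}\big(\Delta w_k-h\,g_k^Na_kw_k^\circ\,\mathbf 1_{|\theta_k|\le R_0}\big).\tag{5.8}
$$
Both processes are extended as step functions. They are functionals of the path of the neuron, and $W^N$ is a martingale for the reference neuron.

Section 6 provides two facts. First, for a reference or hybrid neuron starting in $D$,
$$(Z^N,W^N,\omega)\Rightarrow(Z,W,\Omega),\qquad\Omega=\lim_{u\to\infty}Z_u^\circ,$$
and $\Omega$ is uniform on $\mathbb S$. Second, if $\psi$ is a harmonic of degree $n\ge1$, then $b^2\psi(\Omega)=\int_{\mathbb R}H(b,u,Z_u)\cdot dW_u$, where $H$ vanishes for $b=0$ and
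$$
\mathbb E\big[b\,H(b,u,Z_u)\cdot x\,\mathbf 1_{Z_u\cdot x>0}\big]=\kappa_nJ_n(u)\,|x|\,\psi(x^\circ).\tag{5.9}
$$

**Proposition 3.** *In $\mathcal H$, the variable $\varrho^{-1}\langle F_\bullet\rangle$ converges in distribution to*
$$|x|\sum_{n\ge1}\varsigma_n\sum_jG_{n,j}\psi_{n,j}(x^\circ).$$

*Proof.* *Step 1.* Let $P(b,u,z)\in\mathbb R^d$ be continuous, with compact support in $(0,\infty)\times\mathbb R\times\mathbb R^d$. Define
$$F^P=\sum_kP(b,u_k,Z^N_{u_k})\cdot\Delta W_k^N.$$
This functional has reference mean zero and involves $O(\delta/h)$ steps. Split each $\Delta W_k^N$ into its Gaussian part, its conditional mean and its centered sample part. We examine their contributions to $\varrho^{-1}\langle F^P\rangle$.

The Gaussian parts are independent between neurons. They contribute $O_P(\varrho^{-1}N^{-1/2})=o_P(1)$. By (5.2) and (5.6), the conditional means contribute
$$O_P\big(\varrho^{-1}\delta^{-2}\cdot\delta\sqrt h\big)=O_P(\sqrt\delta).$$
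The sample parts contribute the martingale
$$
\sqrt{h/\delta}\,\sum_k\big(q_k(x_k,y_k)-\mathbb E_\pi q_k\big),
$$
where, writing $P_k^i$ for the value of $P$ along neuron $i$,
$$
q_k(x,y)=(y-f_k(x))\,\frac1N\sum_iP_k^i\cdot\nabla_w\sigma(x,\check\theta_k^i).
$$

The functions $q_k$ are uniformly bounded. Let $u_k\to u$. By (5.7), the average over $i$ may be replaced by its reference mean. That mean converges, because $Z^N\Rightarrow Z$, $a_k\to-b$ on $D$, and $Z_u\cdot x\neq0$ a.s. for $x\ne0$. Also $f_k\to\bar f_{t_*}$ by (5.6). Hence $q_k$ converges in probability, in $L^2(\pi)$, to
$$
\mathcal Q_u[P](x,y)=-(y-\bar f_{t_*}(x))\,\mathbb E\big[b\,P(b,u,Z_u)\cdot x\,\mathbf 1_{Z_u\cdot x>0}\big].
$$
The martingale thus has uniformly vanishing jumps, and its predictable variance converges in probability. The martingale central limit theorem [17, Theorem 7.1.4] gives
$$
\varrho^{-1}\langle F^P\rangle\Rightarrow\mathcal N\Big(0,\int_{\mathbb R}\operatorname{Var}_\pi(\mathcal Q_u[P])\,du\Big).\tag{5.10}
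$$

*Step 2.* Let $\psi$ be a finite sum of harmonics of positive degree, with associated integrand $H$. Given $\iota>0$, choose $P$ as above such that
$$\mathbb E\int|H-P|^2(b,u,Z_u)\,du\le\iota^2.$$
On bounded intervals, $W^N$ is a martingale with bounded moments plus a process of vanishing total variation (Step 1 of the proof of Proposition 4). Stochastic integrals therefore converge jointly with $(Z^N,W^N,\omega)$ [18, Theorem 2.2]. The fourth moments of $F^P$ are bounded, so
$$\limsup_N\|b^2\psi(\omega)-F^P\|_\star^2\le2\iota^2.$$

Apply (5.7) to this difference and let $\iota\to0$. The variance in (5.10) is continuous in $P$ for the $L^2$ norm just used. Hence (5.10) holds with $b^2\psi(\omega)$ and $H$ in place of $F^P$ and $P$.

Under $\pi$, the direction $x^\circ$ is uniform and independent of $(|x|,y)$. By (5.9) and the Cramér–Wold device, the variables $\kappa_n\varrho^{-1}\langle b^2\psi_{n,j}(\omega)\rangle$ converge jointly to independent centered Gaussians with variances $\varsigma_n^2$.

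*Step 3.* Expand $F_\bullet$ by (2.1). The term of degree zero depends only on $\theta_0$, so it is negligible by (5.7). Since $\Omega$ is uniform, the limiting $\star$-norm of the tail beyond degree $n$ tends to zero as $n\to\infty$. A further application of (5.7) finishes the proof. ∎

### 5.5. Proof of Theorem 1(ii)–(iii)

For $k\ge k_1$, set
$$\eta_k=\varrho^{-1}(\hat y_k-\bar f_k^N),\qquad\Xi_k=\varrho^{-1}\langle F_k\rangle,\qquad X_k^i=\theta_k^i-\check\theta_k^i.$$
Sums below start at $k_1$. By (5.7) and Lemma 2(a),
$$
\mathbb E\big[\Lambda^{-1}\|\Xi_k\|^2\big]\le Cs_k^4.\tag{5.11}
$$
We work on the event, of probability tending to one, on which $S=k_1$ and Lemma 2(b) holds for every hybrid neuron. On this event $X^i_{k_1}=0$.

*Step 1.* Consider the vector field $(g_t|w|,g_taw^\circ,p_t)$, linearized along $\bar\theta_t^i$. Its Jacobian in $(a,w)$ is
$$
g_t\begin{pmatrix}0&(\omega^i)^{\mathsf T}\\ \omega^i&(\bar a^i_t/\bar\ell^i_t)(I-\omega^i\otimes\omega^i)\end{pmatrix}.
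$$
Let $\Phi^i(t,r)$ be the associated propagator. It acts as a hyperbolic rotation of angle $\Theta_t-\Theta_r$ on the coordinates $(a,w\cdot\omega^i)$, multiplies $(\omega^i)^\perp$ by $\bar\ell^i_t/\bar\ell^i_r$, and fixes $c$. By (3.3),
$$
|\Phi^i(t_k,t_j)|\le Cs_k^2/s_j^2\qquad(k_1\le j\le k).\tag{5.12}
$$

Put $\chi=\tau^{1/20}+\varrho^{1/2}$. Let $\zeta$ be the first $k$ with $\max_i|X_k^i|>\varrho^{1/2}s_k^2$. Before $\zeta$, both $\theta_k^i$ and $\check\theta_k^i$ lie within $C\chi\bar\ell^i_{t_k}$ of $\bar\theta^i_{t_k}$. Define
$$\mathcal J(\theta)X=\nabla\sigma_*(\cdot,\theta)\cdot X,\qquad\mathcal J'(\theta)\eta=\mathbb E_\pi[\eta(x)\nabla\sigma_*(x,\theta)].$$
The Gaussian noise cancels in $X^i$. Using (5.2) and $|g_k^N-g_{t_k}|\le C\sqrt\tau$, we obtain for $k<\zeta$
$$
X^i_{k+1}=\Phi^i(t_{k+1},t_k)X_k^i-h\varrho\,\mathcal J'(\theta_k^i)\eta_k+\xi_k^i+O\big(h\chi|X_k^i|/s_k\big).\tag{5.13}
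$$
Here the $\xi^i_k$ are martingale differences bounded by $Ch$.

The propagators are $\mathcal F_{k_1}$-measurable. By (5.12), Azuma's inequality and a union bound, with probability tending to one we have, for all $i$ and $k$,
$$
\Big|\sum_{j<k}\Phi^i(t_k,t_{j+1})\xi_j^i\Big|\le s_k^2\sqrt{h/s_{k_1}^3}\,\log N\le\varrho\,s_k^2\,\tau^{1/5}\log N.
$$

*Step 2.* Let $\mathsf x_k=\max_i\max_{k_1\le j\le k}|X_j^i|/(\varrho s_j^2)$. Duhamel's formula for (5.13) gives, for $k\le\zeta$,
$$
\mathsf x_k\le C\chi\log N\;\mathsf x_k+Ch\sum_{j<k}\frac{\|\eta_j\|}{s_j^2}+o(1).
$$
Moreover, $\|\eta_j\|\le\|\Xi_j\|+Cs_j^2\mathsf x_j$ for $j<\zeta$. Since $\chi\log N\to0$, Gronwall's lemma and (5.11) show that $\max_{k\le\zeta}\mathsf x_k=O_P(1)$.

At step $\zeta$ we would have $\mathsf x_\zeta>\varrho^{-1/2}$. So, with probability tending to one, $\zeta$ is not reached before time $T$, and the truncation is never active. We also obtain
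$$
h\sum_j\|\eta_j\|^2/s_j^4=O_P(1).\tag{5.14}
$$

*Step 3.* The activation patterns of $\theta_k^i$, $\check\theta_k^i$ and $\bar\theta^i_{t_k}$ agree unless $|\omega^i\cdot x^\circ|\le C\chi$. Replacing $\mathcal J'(\theta_k^i)$ by $\mathcal J'(\bar\theta^i_{t_k})$ therefore costs $O(\sqrt\chi)$ in operator norm. Likewise,
$$
\sigma(x,\theta^i_k)-\sigma(x,\check\theta^i_k)=\big(\mathcal J(\bar\theta^i_{t_k})X_k^i\big)(x)+O\Big(|X_k^i|\big(\chi+|x|\mathbf 1_{|\omega^i\cdot x^\circ|\le C\chi}\big)\Big).
$$
On our event, $\omega^i$ is the direction of the $i$-th neuron of (SGD) at step $k_1$, whose law is uniform. The average over $i$ of $|x|\mathbf 1_{|\omega^i\cdot x^\circ|\le C\chi}$ is thus $o_P(1)$ in $\mathcal H$. Inserting Duhamel's formula, we get, uniformly in $k$,
$$
\eta_k=\Xi_k-h\sum_{j<k}K^N(t_k,t_j)\eta_j+o_P(1)\,s_k^2,
$$
where
$$
K^N(t,r)=\frac1N\sum_i\mathcal J(\bar\theta_t^i)\Phi^i(t,r)\mathcal J'(\bar\theta_r^i).
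$$

Each summand of $K^N(t_k,t_j)$ is a path functional with values in the Hilbert–Schmidt operators on $\mathcal H$, of norm at most $Cs_k^2/s_j^2$. Let $K$ be its reference mean. It does not depend on $N$, because for the reference neuron $\omega$ is uniform and independent of $(a_0,\ell_0)$.

By (5.7), (5.14) and Cauchy–Schwarz, we may replace $K^N$ by $K$. By (5.7) and Lemma 2(c), we may replace $\Xi_k$ by $\frac12\sinh(2\Gamma_{t_k})\varrho^{-1}\langle F_\bullet\rangle$. After division by $s_k^2$, both errors tend to zero in probability at each fixed time. They also do so in $L^1(dt)$, by the uniform bounds (5.11)–(5.12) and dominated convergence.

The kernel $K(t,r)(r-t_*)^2/(t-t_*)^2$ is bounded and continuous on $t_*<r\le t\le T$. Gronwall's lemma and the convergence of Riemann sums give
$$
\eta_{\lfloor t/h\rfloor}=\mathcal U(t)\,\varrho^{-1}\langle F_\bullet\rangle+o_P(1),
$$
where $\mathcal U(t)=O((t-t_*)^2)$ is the operator solving
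$$
\mathcal U(t)=\tfrac12\sinh(2\Gamma_t)I-\int_{t_*}^tK(t,r)\,\mathcal U(r)\,dr .
$$

*Step 4.* Let $\eta(x)=|x|\psi(x^\circ)$, with $\psi$ a harmonic of degree $n\ge1$. By (2.1),
$$
\Phi(t,r)\mathcal J'(\bar\theta_r)\eta=\kappa_n\mathbb E_\pi|x|^2\,\Big(\bar\ell_t\psi(\omega),\ \ \bar a_t\psi(\omega)\,\omega+\bar a_r\frac{\bar\ell_t}{\bar\ell_r}\nabla_{\mathbb S}\psi(\omega),\ \ 0\Big).
$$
Apply $\mathcal J(\bar\theta_t)$ and average, using the integration by parts
$$
\int_{\mathbb S}\nabla_{\mathbb S}\psi(\omega)\cdot x\,\mathbf 1_{\omega\cdot x>0}\,d\omega=\lambda_n\int_{\mathbb S}\psi(\omega)(\omega\cdot x)_+\,d\omega=\lambda_n\kappa_n|x|\psi(x^\circ).\tag{5.15}
$$
This shows that $K(t,r)$ multiplies $\eta$ by the kernel in (4.1). Hence $\mathcal U(t)\eta=\phi_n(t)\eta$, and Proposition 3 proves (ii). The centering can be changed when $\beta>3/4$, since then $\sqrt\tau=o(\varrho)$.

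For (iii), (2.2) implies that the weighted kernel in (4.1) tends to zero uniformly as $n\to\infty$. Thus $\phi_n(t)\to\frac12\sinh(2\Gamma_t)>0$. Proposition 5 below gives $0<\int J_n^2\le C\lambda_n$, so the series defining $V_t(x)$ converges by (2.2). Since $p_{t_*}>0$ and $x\ne0$ a.s., we have $\varsigma_n>0$ for every even $n\ge2$. The sum is therefore positive. ∎

## 6. The blow-up equation

This section uses only Sections 3, 5.1 and 5.2, and the definition (5.8). In a solution of (B), the future increments of $W$ are required to be independent of the past of $Z$ and of the past increments of $W$.

### 6.1. Convergence of one neuron

**Proposition 4.** *Fix an initial position in $D$. Equation (B) has a pathwise unique solution. It is adapted to the increments of $W$, and its law is rotation invariant. The limit $\Omega=\lim_{u\to\infty}Z_u^\circ$ exists a.s. For a reference or hybrid neuron conditioned on this initial position,*
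$$(Z^N,W^N,\omega)\Rightarrow(Z,W,\Omega),$$
*where paths carry the topology of locally uniform convergence.*

*Proof.* Constants may depend on the initial position.

*Step 1.* The process $W^N$ is the sum of three terms:

- a Gaussian random walk with unit variance per unit of $u$;
- a martingale with variance $O(\varrho^2)$ per unit of $u$;
- a drift, whose variation over a grid interval of length $v$ is at most $C\sqrt{\varrho v}$, by (5.1).

Hence $W^N\Rightarrow W$.

Fix $t'$ strictly between the absorption time and $t_*$. Work on the event $Y^*\le\tau^{0.49}$, and on the steps between time $t'$ and step $k_1$. There $a_k=-b+o(1)$ and $g_k^N=g_{t_k}+o(\delta)$. Thus
$$
\Delta Z_k^N=\mathsf v_k\,(Z^N_{u_k})^\circ\,\frac h\delta+\Delta W_k^N,\qquad\mathsf v_k=a_kg_k^N/\delta.\tag{6.1}
$$
By Proposition 1(i), $\mathsf v_k-\gamma bu_k\to0$ uniformly for bounded $u_k$. For $|u_k|\ge1$, the coefficient $\mathsf v_k$ has the sign of $u_k$, and $|\mathsf v_k|\ge c'|u_k|$.

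*Step 2.* We claim that, for every $\iota\in(0,1)$,
$$
\lim_{L\to\infty}\limsup_N\mathbb P(|Z^N_{-L}|>4\iota)=0.\tag{6.2}
$$
Consider $(|Z^N|^2+\iota^2)^{1/2}$. Its martingale part $M$ has variance at most $C$ per unit time. When $u\le-L$ and $|Z_u^N|\ge\iota$, its drift is at most $-c'L+C/\iota$, apart from the drift of $W^N$. For $L$ large, this is at most $-c'L/2$.

Integrate from the last time before $-L$ at which $|Z^N|<\iota$. If there is no such time, integrate from $t'$. In that case the initial value is $O(\tau^{0.49}\delta^{-2})=o(1/\delta)$, while the interval has length of order $1/\delta$. In both cases,
$$
|Z_{-L}^N|\le2\iota+\sup_{v\ge0}\big(|M_{-L}-M_{-L-v}|+C\sqrt v-c'Lv/4\big)+o(1),
$$
where the supremum runs over the available times. Apply Doob's inequality on the intervals $v\le2^j\iota/L$, $j\ge0$. For $L$ large, the supremum exceeds $\iota$ with probability at most $C/(\iota L)+o(1)$. This proves (6.2).

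*Step 3.* By (6.1)–(6.2), the pair $(Z^N,W^N)$ is tight, with continuous limits. In any limit $(Z,W)$, the difference $Z-W$ is locally Lipschitz, and the future increments of $W$ are independent of the joint past. The occupation formula, applied to one coordinate, shows that $Z$ spends zero time at the origin. We can therefore pass to the limit in (6.1). By (6.2), the limit solves (B).

An equation with bounded measurable drift and unit additive Brownian noise has a pathwise unique strong solution [19]. This applies to the equation in (B) on bounded intervals. Let $Z^{(L)}$ be the solution started from zero at time $-L$. For $u\le0$ the drift is dissipative, because $(z-z')\cdot(z^\circ-z'^\circ)\ge0$. Any solution of (B) thus satisfies
$$\sup_{-L\le u\le0}|Z_u-Z_u^{(L)}|\le|Z_{-L}|\to0\quad\text{in probability}.$$
This determines $Z$ from the increments of $W$ for $u\le0$, and then for all $u$. Uniqueness, adaptedness and rotation invariance follow.

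By Girsanov's theorem and $d\ge2$, the process $Z$ never hits zero. Its norm satisfies
$$
dR_u=\Big(\gamma bu+\frac{d-1}{2R_u}\Big)du+dB_u\tag{6.3}
$$
for a real Brownian motion $B$. By the skew-product decomposition, $Z^\circ$ evolves as a spherical Brownian motion, independent of $R$, run with the clock $\int R^{-2}$. Since $R_u\ge\gamma bu^2/2+B_u-B_0$ for $u\ge0$, this clock converges as $u\to\infty$. Hence $\Omega$ exists.

*Step 4.* By (6.1) and the convexity of the norm, for $1\le u\le u_{k_1}$ we have
$$|Z_u^N|\ge c'u^2-C\sqrt u-|M'_u|,$$
where $M'$ is a martingale with $\mathbb E|M'_u|^2\le Cu$. By Doob's inequality on dyadic intervals, $|Z^N_u|\ge c'u^2/2$ for all $u\in[L,u_{k_1}]$ with probability at least $1-CL^{-3}-o(1)$.

Apply Lemma 1(ii) with $l_j=c's_j^2/2$. Its right side is $O(L^{-3/2})$. So $\omega-(Z_L^N)^\circ$ tends to zero in probability when first $N\to\infty$ and then $L\to\infty$. This gives the joint convergence. ∎

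### 6.2. Backward representation

**Proposition 5.** *Let $\psi$ be a spherical harmonic of degree $n\ge1$. Then $b^2\psi(\Omega)=\int_{\mathbb R}H(b,u,Z_u)\cdot dW_u$, where*
$$
H(b,u,z)=b^2\,\nabla_z\big[U_n^b(u,|z|)\,\psi(z^\circ)\big].
$$
*Identity (5.9) holds for almost every $u$, and $0<\int J_n^2\le C\lambda_n$.*

*Proof.* The skew product shows that the conditional expectation of $\psi(\Omega)$, given the past at time $u$, is $U_n^b(u,R_u)\psi(Z_u^\circ)$. As $u\to-\infty$, this martingale tends to $\mathbb E\psi(\Omega)=0$, by the zero-one law for the increments of $W$.

By the Feynman–Kac formula and interior parabolic regularity, $U=U_n^b$ is smooth for $R>0$ and solves
$$
\partial_uU+\tfrac12\partial_R^2U+\Big(\gamma bu+\frac{d-1}{2R}\Big)\partial_RU=\frac{\lambda_n}{2R^2}\,U.
$$
Itô's formula now gives the representation. Explicitly,
$$H=b^2\big(\partial_RU\,\psi(z^\circ)\,z^\circ+|z|^{-1}U\,\nabla_{\mathbb S}\psi(z^\circ)\big).$$
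Since $Z_u^\circ$ is uniform and independent of $R_u$, identity (5.9) follows from (5.15).

Itô's isometry, applied with a normalized $\psi$, gives
$$
\mathbb E\int_{\mathbb R}\big((\partial_RU)^2+\lambda_nU^2/R^2\big)(u,R_u)\,du=1.
$$
Hence $\int J_n^2\le C\lambda_n$. Finally, $U>0$ because the clock is finite, and $\partial_RU\ge0$ by the comparison principle for (6.3). Since $\mu_0(D)>0$, we conclude that $J_n>0$. ∎
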